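\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of Flatness-Based Geometric Path Following via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flatness-based geometric control (FGC) steers an agent along a path by feeding a guiding vector field and its time derivatives into a model-inverting controller. Van Gool, de Marina, Jayawardhana, and Ahmed showed that its path error decays exponentially under three conditions: the tracking dynamics are Hurwitz, the solution exists for all time in the region where the inversion is valid, and the path-error Jacobian is uniformly nondegenerate along it. Their proof applies Young's inequality and the comparison lemma, and then evaluates a convolution integral. This letter gives a proof without these three steps. It examines a single instant, at which the exponentially weighted path error is largest, and finds that the velocity error bounds the path error there. The argument covers any number of constraints with arbitrary positive gains and recovers every rate of the original proof. It also applies to singularity-free fields, for which the Jacobian condition is automatic. A closed-form example attains the resulting bound.
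\end{abstract}

\section{INTRODUCTION}
\noindent Many robotic tasks prescribe a curve and leave the timing free. A guiding vector field (GVF) encodes such a task as a desired velocity at each position~\cite{yaocao}, and a virtual coordinate can be added to remove its singular points~\cite{yao_sf}. An agent with inertia cannot adopt that velocity instantly. A convergence proof must therefore show that the path error decays while the velocity is still wrong.

Van Gool et al.~\cite{vangool} meet this problem in \emph{flatness-based geometric control} (FGC), where a GVF supplies the references of a differential flatness-based controller~\cite{fliess}. Their main result, Proposition~1 of~\cite{vangool}, gives exponential decay of the path error. It assumes Hurwitz tracking dynamics, a solution that exists for all time in the region where the model can be inverted, and a uniform lower bound on the path-error Jacobian along that solution. Their Proposition~2 shows that the last assumption is automatic for singularity-free GVFs.

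The one difficulty is that the velocity error enters the path-error dynamics multiplied by the Jacobian, on which no upper bound is assumed. Earlier analyses split this product with Young's inequality. Yao and Cao~\cite[Thm.~3]{yaocao} then invoke a Lyapunov theorem for input-to-state stability (ISS), and a similar estimate appears in~\cite[Sec.~3.3]{bezier}. Yin et al.~\cite[Prop.~2]{yin} integrate the resulting differential inequality for the singularity-free field, already allowing unequal gains. The proof in~\cite{vangool} uses Young's inequality with a free parameter, applies the comparison lemma, and evaluates a convolution of two exponentials with distinct exponents. It then indicates an extension to several constraints with a common gain.

The proof below leaves the product intact and cancels one of its factors. When the exponentially weighted path error is at its largest value so far, the velocity error must be offsetting a fixed fraction of the converging term of the field. That term is therefore small, and so is the path error. No differential inequality has to be integrated.

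The ingredients are classical. The Lyapunov function and its derivative are those of~\cite{yaocao}. The Jacobian condition enters as a Polyak--\L{}ojasiewicz inequality~\cite{polyak}, as in the study of perturbed gradient flows~\cite{sontag_grad}. Testing an equation at a weighted maximum is the usual device behind maximum principles. It is closely related to the implication form of ISS Lyapunov functions~\cite{sontag_iss} and to the maximum-type estimates with fading memory in~\cite{gruene,karafyllis}. What this letter adds is the observation that the device, applied directly, replaces the whole estimation step of~\cite{vangool}. No result of these works is assumed.

There are two contributions: (i) a proof of Proposition~1 of~\cite{vangool} by evaluation at one instant, under the assumptions above and for arbitrary positive field gains, and (ii) the corresponding proof of its Proposition~2.

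Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:proof} contains the control law and both proofs. Section~\ref{sec:examples} illustrates the bounds, and Section~\ref{sec:conclusion} closes with a summary.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Notation}
\noindent Norms are Euclidean, and $\sigma_{\min}(N):=\min_{\|v\|=1}\|Nv\|$. A superscript $(j)$ indicates $j$ time derivatives along a solution. For a function $V$ of position, $V(t)$ is its value along the solution at time $t$.

\subsection{Differential Flatness-Based Control}
\noindent The agent is a smooth system
\begin{equation}\label{eq:system}
\dot x=f(x)+g(x)u,\qquad \xi=h(x),
\end{equation}
with state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^n$, and position $\xi\in\mathbb R^n$. On a domain $\mathcal D$, the position has uniform relative degree $\rho\ge1$. That is, $\xi,\dots,\xi^{(\rho-1)}$ are functions of $x$, and
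\begin{equation}\label{eq:io}
\xi^{(\rho)}=F(x)+G(x)u
\end{equation}
with $G(x)$ invertible. Nothing else about the model is used.

\begin{definition}[Admissible solution]
A closed-loop solution is \emph{admissible} if it is defined for all $t\ge0$ and $x(t)\in\mathcal D$ throughout.
\end{definition}
These are the solutions considered in~\cite{vangool}.

\subsection{Guiding Vector Fields for Path Following}\label{sec:gvf}
\noindent Let the path $\mathcal P$ be the zero set of a $C^{\rho+1}$ map $\phi=(\phi_1,\dots,\phi_{n-1})$, with path-error Jacobian $N=[\nabla\phi_1,\dots,\nabla\phi_{n-1}]$. Given gains $k_i>0$, put $k_{\min}:=\min_i k_i$ and
\begin{equation}\label{eq:V}
V:=\tfrac12\sum_i k_i\phi_i^2,\qquad
\chi_\perp:=\nabla V=\sum_i k_i\phi_i\nabla\phi_i .
\end{equation}
The GVF is
\begin{equation}\label{eq:gvf}
\chi=\chi_\parallel-\chi_\perp ,
\end{equation}
where the propagation term $\chi_\parallel$ is any $C^\rho$ field with $N^\top\chi_\parallel=0$. In particular, $\chi_\parallel$ is orthogonal to the converging term $\chi_\perp$.

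The singularity-free construction~\cite{yao_sf} starts instead from a $C^{\rho+1}$ parameterization $p:\mathbb R\to\mathbb R^n$ of $\mathcal P$. For $\zeta=(\xi,w)\in\mathbb R^{n+1}$, set
\[
\tilde\phi(\zeta):=\xi-p(w),\qquad \tilde\chi_\parallel:=\pm\bigl(p'(w),1\bigr),
\]
with the sign fixed by the direction of travel. The Jacobian $\tilde N=[\nabla\tilde\phi_1,\dots,\nabla\tilde\phi_n]$ acts by
\begin{equation}\label{eq:Ntilde}
\tilde Nv=\bigl(v,\,-p'(w)^\top v\bigr),\qquad v\in\mathbb R^n,
\end{equation}
so $\tilde N^\top\tilde\chi_\parallel=0$. With $n$ positive gains, formulas~\eqref{eq:V} and~\eqref{eq:gvf} define $\tilde V$, $\tilde\chi_\perp$, and the lifted field $\tilde\chi=(\tilde\chi_\xi,\tilde\chi_w)$.

\section{PROPOSED PROOF: A MAXIMUM PRINCIPLE FOR THE PATH ERROR}\label{sec:proof}
\noindent In terms of the velocity error $d:=\chi-\dot\xi$, the FGC law of~\cite{vangool} reads
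\begin{equation}\label{eq:law}
u=G(x)^{-1}\Bigl(\chi^{(\rho-1)}-F(x)+\sum_{i=1}^{\rho-1}K_i\,d^{(i-1)}\Bigr),
\end{equation}
with constant gain matrices $K_i$. By the chain rule, the derivatives on the right involve only $\xi,\dots,\xi^{(\rho-1)}$, so~\eqref{eq:law} is a state feedback.

\subsection{Stability and Convergence Analysis}
\noindent Inserting~\eqref{eq:law} into~\eqref{eq:io} leaves the linear equation
\begin{equation}\label{eq:lin}
d^{(\rho-1)}+\sum_{i=1}^{\rho-1}K_i\,d^{(i-1)}=0 .
\end{equation}
Let $A_e$ be its block companion matrix. If $A_e$ is Hurwitz, then $\|\exp(A_et)\|\le c\,e^{-\lambda t}$ for some $c,\lambda>0$ and all $t\ge0$~\cite{khalil}. Hence
\begin{equation}\label{eq:d}
\|d(t)\|\le Me^{-\lambda t},
\end{equation}
where $M:=c\,\|(d(0),\dots,d^{(\rho-2)}(0))\|$. For $\rho=1$, equation~\eqref{eq:lin} says $d=0$, and we take $M=0$ and any $\lambda>0$.

For the path error, take the inner product of $\dot\xi=\chi_\parallel-\chi_\perp-d$ with $\nabla V=\chi_\perp$:
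\begin{equation}\label{eq:id}
-\chi_\perp^\top d=\|\chi_\perp\|^2+\dot V .
\end{equation}

\begin{proposition}[Convergence to the Path]\label{prop:main}
Let $A_e$ be Hurwitz, and take an admissible solution of~\eqref{eq:system},~\eqref{eq:law} with
\begin{equation}\label{eq:grad}
\sigma_{\min}\bigl(N(\xi(t))\bigr)\ge c_{\min}>0\qquad\text{for all }t\ge0 .
\end{equation}
Put $a:=k_{\min}c_{\min}^2$. For every $\mu\in(0,a)$ with $\mu\le\lambda$, and all $t\ge0$,
\begin{equation}\label{eq:bound}
V(t)\le e^{-2\mu t}\max\Bigl\{V(0),\ \frac{aM^2}{2(a-\mu)^2}\Bigr\}.
\end{equation}
Since $\|\phi\|^2\le2V/k_{\min}$, the path error $\phi(\xi(t))$ tends to zero exponentially with rate $\mu$.
\end{proposition}

\begin{proof}
By~\eqref{eq:V} and~\eqref{eq:grad},
\begin{equation}\label{eq:PL}
\|\chi_\perp\|^2\ge c_{\min}^2\sum_i k_i^2\phi_i^2\ge2aV .
\end{equation}
Let $s$ be the earliest instant at which $W(\tau):=e^{2\mu\tau}V(\tau)$ attains its maximum over $[0,t]$. If $s=0$, then $W(t)\le V(0)$, as required. Otherwise $W(s)$ exceeds all earlier values, so $V(s)>0$ and $\dot W(s)\ge0$. The latter means $\dot V\ge-2\mu V$ at $s$. At that instant, \eqref{eq:id}, Cauchy--Schwarz, and~\eqref{eq:PL} give
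\[
\|\chi_\perp\|\,\|d\|\ \ge\ \|\chi_\perp\|^2-2\mu V\ \ge\ \Bigl(1-\frac{\mu}{a}\Bigr)\|\chi_\perp\|^2 .
\]
Cancel one factor $\|\chi_\perp\|\ge\sqrt{2aV}>0$ to obtain
\begin{equation}\label{eq:key}
\|d(s)\|\ge\Bigl(1-\frac{\mu}{a}\Bigr)\sqrt{2aV(s)} .
\end{equation}
By~\eqref{eq:d}, $e^{\mu s}\|d(s)\|\le M$. Thus $W(t)\le W(s)\le aM^2/\bigl(2(a-\mu)^2\bigr)$.
\end{proof}

\begin{remark}[Relation to the Original Statement]
For one constraint, \eqref{eq:grad} is the hypothesis $\|\nabla\phi\|\ge c_{\min}$ of~\cite[Prop.~1]{vangool}. For several, it is the condition given at the end of the proof there. That proof takes a common gain $k_e$ and reaches the rates $\min\{(k_e-\varepsilon)c_{\min}^2,\lambda\}$ with $0<\varepsilon<k_e$. Each of them is an allowed value of $\mu$, although the envelope~\eqref{eq:bound} has a different form. The original statement also assumes ISS internal dynamics. That assumption is not needed for the path error of an admissible solution, and no claim is made here about the internal state.
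\end{remark}

\subsection{Extension to the Singularity-Free GVF}
\noindent The controller now carries the virtual coordinate, with $\dot w=\tilde\chi_w(\zeta)$. The law~\eqref{eq:law} is used with $\tilde\chi_\xi$ in place of $\chi$, so that $d=\tilde\chi_\xi-\dot\xi$, and time derivatives act on both $\xi$ and $w$. The substitution leading to~\eqref{eq:lin} and~\eqref{eq:d} is unchanged.

\begin{proposition}[Singularity-Free Convergence]\label{prop:sf}
The lifted Jacobian satisfies $\sigma_{\min}(\tilde N)\ge1$ on all of $\mathbb R^{n+1}$. If $A_e$ is Hurwitz, then along every admissible solution of the augmented closed loop, $\tilde V$ obeys~\eqref{eq:bound} with $a=k_{\min}$, for each $\mu\in(0,a)$ with $\mu\le\lambda$. Both $\tilde\phi(\zeta(t))$ and $\operatorname{dist}(\xi(t),\mathcal P)$ tend to zero exponentially with rate $\mu$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:Ntilde} gives $\|\tilde Nv\|\ge\|v\|$, as also observed in~\cite{vangool,yin}. So~\eqref{eq:PL} holds for the lifted quantities with $c_{\min}=1$. Since $\dot\zeta=\tilde\chi_\parallel-\tilde\chi_\perp-(d,0)$, so does~\eqref{eq:id}, with $d$ replaced by the vector $(d,0)$ of the same norm. The derivation of~\eqref{eq:bound} used only~\eqref{eq:d}, \eqref{eq:id}, and~\eqref{eq:PL}, and therefore applies to $\tilde V$. Finally, $p(w)\in\mathcal P$ gives $\operatorname{dist}(\xi,\mathcal P)^2\le\|\tilde\phi\|^2\le2\tilde V/k_{\min}$.
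\end{proof}

Both results of~\cite{vangool} are now proved. A different weight gives a small refinement.

\begin{remark}[Limiting Rate]\label{rem:rate}
In the setting of either proposition, let $y$ solve $\dot y=-ay+ae^{-\lambda t}$ with $y(0)=1$. Explicitly,
\[
y(t)=\begin{cases}
(ae^{-\lambda t}-\lambda e^{-at})/(a-\lambda), & a\ne\lambda,\\
(1+at)e^{-at}, & a=\lambda,
\end{cases}
\]
which is positive and decreasing. Repeat the proof with $W=V/y^2$. At an earliest maximizer $s>0$, one has $\dot V\ge-2\mu V$ with $\mu:=-\dot y(s)/y(s)\ge0$, and $1-\mu/a=e^{-\lambda s}/y(s)>0$. Thus~\eqref{eq:key} still holds, and with~\eqref{eq:d} it gives $W(s)\le M^2/(2a)$. Hence
\begin{equation}\label{eq:limit}
V(t)\le y(t)^2\max\bigl\{V(0),\,M^2/(2a)\bigr\}.
\end{equation}
For $a\ne\lambda$, the path error therefore decays with rate $\min\{a,\lambda\}$ itself.
\end{remark}

\section{CLOSED-FORM EXAMPLES}\label{sec:examples}
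\subsection{Straight Path}
\noindent Take $\ddot\xi=u$ in $\mathbb R^2$, with $\phi=\xi_2$, $\chi=(1,-a\xi_2)$, and $K_1=\lambda I_2$. Then $c_{\min}=1$ and $V=a\xi_2^2/2$. Choose the initial velocity so that $d(0)=(0,-M)$ with $M>0$. The path error satisfies
\[
\dot\xi_2=-a\xi_2+Me^{-\lambda t}.
\]
If $\lambda<a$, the solution $\xi_2=Me^{-\lambda t}/(a-\lambda)$ gives equality in~\eqref{eq:bound}, with $\mu=\lambda$, at every time. For all $a,\lambda>0$, the solution $\xi_2=My(t)/a$ gives equality in~\eqref{eq:limit}. So no rate above $\min\{a,\lambda\}$ follows from the hypotheses, and that rate itself can fail when $a=\lambda$.

\subsection{Figure-Eight Path}
\noindent The self-intersecting example of~\cite{vangool} has $p(w)=(\sin w,\sin w\cos w)$, $\rho=2$, $k_1=k_2=4$, and $K_1=12I_2$. Here $a=4$, $\lambda=12$, $M=\|d(0)\|$, and $y(t)\le\frac32e^{-4t}$. By~\eqref{eq:limit}, every admissible solution satisfies
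\[
\operatorname{dist}(\xi(t),\mathcal P)\le\tfrac32\,e^{-4t}\max\bigl\{\|\tilde\phi(\zeta(0))\|,\ \tfrac14\|d(0)\|\bigr\}.
\]

\section{CONCLUSION}\label{sec:conclusion}
\noindent For Hurwitz tracking dynamics and admissible solutions with a uniformly nondegenerate path-error Jacobian, exponential convergence of FGC follows from one identity evaluated at one instant. The same evaluation handles several constraints, unequal gains, and the singularity-free field, and a straight path attains the bound it produces.

\begin{thebibliography}{99}
\bibitem{yaocao} W.~Yao and M.~Cao, ``Path following control in 3D using a vector field,'' \emph{Automatica}, vol.~117, 2020. arXiv:1911.02304.
\bibitem{yao_sf} W.~Yao, H.~G. de Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, pp.~1206--1221, 2021.
\bibitem{vangool} J.~P. van Gool, H.~G. de Marina, B.~Jayawardhana, and S.~Ahmed, ``Flatness-based geometric path following via guiding vector fields,'' arXiv:2610.08486, 2026.
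\bibitem{fliess} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: introductory theory and examples,'' \emph{Int. J. Control}, vol.~61, no.~6, pp.~1327--1361, 1995.
\bibitem{bezier} A.~Gonz\'alez-Calvin, L.~Garc\'ia-P\'erez, and J.~F. Jim\'enez, ``Singularity-free guiding vector field over B\'ezier's curves applied to rovers path planning and path following,'' arXiv:2412.13033, 2024.
\bibitem{yin} H.~Yin, X.~Li, Y.~Liu, W.~Yao, and Y.~Wang, ``Vector-field-guided constraint-following control for geometric path following of uncertain mechanical systems,'' arXiv:2603.09472, 2026.
\bibitem{polyak} B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.
\bibitem{sontag_grad} E.~D. Sontag, ``Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning,'' arXiv:2108.02632, 2021.
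\bibitem{sontag_iss} E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~4, pp.~435--443, 1989.
\bibitem{gruene} L.~Gr\"une, ``Input-to-state dynamical stability and its Lyapunov function characterization,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~9, pp.~1499--1504, 2002.
\bibitem{karafyllis} I.~Karafyllis and M.~Krstic, ``ISS estimates in the spatial sup-norm for nonlinear 1-D parabolic PDEs,'' arXiv:2007.15204, 2020.
\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\end{thebibliography}
\end{document}
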